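# Projection Pursuit Regression: A Stable Form of the Diaconis–Shahshahani Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Shahshahani characterized, by differential equations, the smooth functions that equal a sum of ridge functions in $n$ given directions plus a polynomial of degree less than $n$. We turn their theorem into an inequality. Suppose a probability density on a convex set satisfies Poincaré's inequality with constant $\kappa$, both on the whole set and on its hyperplane sections. Then the $L^2$ distance from $f$ to such sums is at most $\kappa^n$ times the $L^2$ distance from the $n$th derivative of $f$ to the span of the $n$th tensor powers of the directions. The constant involves neither the dimension nor the angles between the directions, and is best possible over this class of measures. For two kinds of measure we determine the best constant within a factor exponential in $n$, for every choice of distinct directions. It is $n^{-n}$ in every $L^q$, $1\le q\le\infty$, on a fixed convex polytope, and $n^{-n/2}$ in $L^2$ of the standard normal law in a fixed dimension.

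## 1. Introduction and Statement of Main Results

This note gives error bounds for the approximations

$$f(x)\doteq\sum_{i=1}^n g_i(a_i\cdot x),\qquad x\in\mathbb R^p, \tag{1.1}$$

used in the projection pursuit regression of Friedman and Stuetzle (1981). The summands are called ridge functions. Pinkus (2015) and Ismailov (2021) survey their theory. Throughout, $p\ge2$ and the directions $a_1,\dots,a_n$ are unit vectors, no two of them parallel. We write $\mathcal P$ for the polynomials of degree less than $n$.

Diaconis and Shahshahani (1983, Theorems 3 and 5) determined when (1.1) is exact. A function $f\in C^n(\mathbb R^p)$ is a sum of the form (1.1) plus an element of $\mathcal P$ if and only if

$$\prod_{i=1}^n(\rho_i\cdot\nabla)f=0\quad\text{whenever }\rho_i\perp a_i\text{ for all }i. \tag{1.2}$$

They write out the proof for $p\le3$, and they raise the problem of recognizing the functions that are only close to such a sum. We take up that problem here.

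One might hope that the error in (1.1) is small whenever the left side of (1.2) is small. For $p\ge3$ and $n\geq2$ this fails if the directions are allowed to vary. Take the standard normal law, $f=x_1^{n-1}x_3$, and

$$a_i=(\cos\theta_i,\sin\theta_i,0,\dots,0),\qquad 0<\theta_1<\dots<\theta_n<\varepsilon . \tag{1.3}$$

A unit vector orthogonal to $a_i$ has first coordinate at most $\varepsilon$ in size. So for unit $\rho_i$ the left side of (1.2) is at most $n!\,\varepsilon^{n-1}$. On the other hand, the Hermite polynomial $He_{n-1}(x_1)x_3$ is orthogonal to $\mathcal P$ and to all sums (1.1). Hence the $L^2$ error is at least $\sqrt{(n-1)!}$, however small $\varepsilon$ is.

The remedy is to measure the failure of (1.2) differently. Let $D^kf$ be the symmetric tensor of $k$th derivatives of $f$. The norm $|T|$ of a $k$-tensor is the Euclidean norm of its $p^k$ entries. Put

$$W_k=\operatorname{span}\{a_1^{\otimes k},\dots,a_n^{\otimes k}\},$$

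and let $\pi_k$ be the orthogonal projection onto the complement of $W_k$. A smooth sum (1.1) satisfies $\pi_kD^kf=0$ for every $k$. By Proposition 1 of Section 2, condition (1.2) says exactly that $\pi_nD^nf=0$.

Let $X$ have a law $\mu$ with positive continuous density $e^{-V}$ on an open convex set $\Omega\subset\mathbb R^p$. Write $\|\cdot\|$ for the $L^2(\mu)$ norm. Let $H^k(\mu)$ be the functions whose weak derivatives of orders $0,\dots,k$ lie in $L^2(\mu)$. Let $\nabla_iu$ be the part of $\nabla u$ orthogonal to $a_i$. Our assumption is that for all $u\in H^1(\mu)$ and all $i$,

$$\|u-Eu\|\le\kappa\|\nabla u\|,\qquad \|u-E(u\mid a_i\cdot X)\|\le\kappa\|\nabla_iu\| . \tag{1.4}$$

The second inequality follows from Poincaré's inequality for the conditional laws on the sections $a_i\cdot x=s$. Thus (1.4) holds, in every dimension and for all directions, in the following cases.

a) If $V-|x|^2/(2\sigma^2)$ is convex, it holds with $\kappa=\sigma$ (Brascamp and Lieb (1976)). For the standard normal law, $\kappa=1$.

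b) If $V$ is convex and $\Omega$ is bounded, it holds with $\kappa=(\operatorname{diam}\Omega)/\pi$ (Payne and Weinberger (1960); Ferone, Nitsch and Trombetti (2012)).

Let $\mathcal R$ be the set of sums (1.1) in which each summand belongs to the $L^q$ space under discussion.

**THEOREM 1.** *Assume (1.4), and let $f\in H^n(\mu)$. There are $g\in\mathcal R$ and $P\in\mathcal P$ such that*

$$\|f-g-P\|\le\kappa^n\,\|\pi_nD^nf\| . \tag{1.5}$$

*There is also $\tilde g\in\mathcal R$ such that*

$$\|f-\tilde g\|^2\le\kappa^{2n}\|\pi_nD^nf\|^2+\sum_{k=1}^{n-1}\kappa^{2k}\,|\pi_kE(D^kf)|^2 . \tag{1.6}$$

*The constant in (1.5) is best possible: for any $n\ge1$, $p\ge2$ and $c<1$, the assertion with $c\kappa^n$ in place of $\kappa^n$ fails for some log-concave $\mu$, some directions, some $\kappa$ satisfying (1.4), and some $f$.*

No separation of the directions is assumed. Derivatives of lower order could not be used in place of $D^nf$. Indeed, for the directions (1.3), every smooth function of $(x_1,x_2)$ has $\pi_kD^kf=0$ for all $k<n$.

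The proof is in Section 2. Here are three consequences.

**APPLICATION 1.** If $f\in C^n(\mathbb R^p)$, we can choose $V$ as in a), growing so fast that $f\in H^n(\mu)$. If $f$ satisfies (1.2), the right side of (1.5) is zero. Thus the theorem of Diaconis and Shahshahani is the case of zero error. A remark in Section 2 shows that the resulting identity holds everywhere, with $g_i\in C^n$. By (1.6), their polynomial can be omitted when $E(D^kf)\in W_k$ for all $k<n$. This is automatic for $p=2$.

**APPLICATION 2.** In projection pursuit the directions are unknown. In cases a) and b) the constant does not depend on them, so the bound can be minimized over all directions. The quantity to be minimized is explicit:

$$\|\pi_nD^nf\|^2=\|D^nf\|^2-\operatorname{tr}(G^{-1}M),$$

where $G_{ij}=(a_i\cdot a_j)^n$ and $M_{ij}=E\{(a_i\cdot\nabla)^nf\cdot(a_j\cdot\nabla)^nf\}$. It depends on $f$ only through the second moments of its $n$th derivatives. No univariate functions have to be fitted in order to compute it.

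**APPLICATION 3.** For the standard normal law the bound has a converse. Let $f=\sum f_m$ be the Hermite expansion of $f$ by degrees. Suppose that $\|f\|_{(s)}^2=\sum m^s\|f_m\|^2$ is finite for some $s>n$. Let $\Delta$ be the distance from $f$ to $\mathcal R+\mathcal P$. Then

$$\Delta\le\|\pi_nD^nf\|\le\Delta^{1-n/s}\,\|f\|_{(s)}^{n/s}. \tag{1.7}$$

The right-hand inequality is checked in Section 3. So among functions with $\|f\|_{(s)}\le1$, the error is small if and only if $\pi_nD^nf$ is small, uniformly in the dimension and the directions.

For a particular measure the best constant can decrease much faster than $\kappa^n$. We find its order for the two designs that Diaconis and Shahshahani use as examples, uniform and normal.

**THEOREM 2.** *Let $\Omega\subset\mathbb R^p$ be a bounded open convex polytope with the uniform probability, and let $1\le q\le\infty$. Let $K_q$ be the least constant such that*

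$$\operatorname{dist}_{L^q}(f,\mathcal R+\mathcal P)\le K_q\,\|\pi_nD^nf\|_{L^q}\quad\text{for all }f\in W^{n,q}(\Omega).$$

*There are $c,C>0$, depending only on $\Omega$, such that for all $n$, all $q$ and all directions,*

$$(c/n)^n\le K_q\le(C/n)^n .$$

**THEOREM 3.** *Let $\mu$ be the standard normal law on $\mathbb R^p$. Let $K$ be the least constant such that*

$$\operatorname{dist}_{L^2(\mu)}(f,\mathcal R+\mathcal P)\le K\,\|\pi_nD^nf\|\quad\text{for all }f\in H^n(\mu).$$

*There is $C$, depending only on $p$, such that for all $n$ and all directions,*

$$\frac1{\sqrt{n!}}\le K\le\min\Big\{1,\frac{C^n}{\sqrt{n!}}\Big\}.$$

These are the orders of the classical bounds for the distance from $f$ to $\mathcal P$ in terms of the full derivative $D^nf$. Thus allowing $n$ ridge functions removes the component of $D^nf$ along $W_n$ from those bounds, at a cost of at most $C^n$. The proofs are in Section 3. We do not know whether Theorem 2 holds for every convex body, or whether $K=1/\sqrt{n!}$ in every dimension. For $p=2$ this equality follows from Bombieri's inequality; see Beauzamy et al. (1990).

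Much of the later work on (1.2) concerns exact representation. Lin and Pinkus (1993) describe the sums (1.1) through the ideal of polynomials vanishing on the lines $\mathbb Ra_i$. Aliev and Ismailov (2020) and Aliev and Isgandarli (2024) treat irregular summands and continuous $f$. Aliev (2026) shows that replacing irregular summands by smooth ones can force a polynomial remainder. Buhmann and Pinkus (1999) and Fornasier, Vybíral and Daubechies (2018) use derivatives to identify the directions of a function assumed to be a sum (1.1); the latter work with the space $W_2$. Logan (1975) gives approximation results of a different kind on the disc, in terms of bandwidth.

The closest earlier inequalities that we know are the following. For $n=1$, (1.5) is just the second part of (1.4). This is the active subspace bound of Constantine, Dow and Wang (2014) and Zahm et al. (2020), from whom we take the use of conditional Poincaré inequalities. Roustant et al. (2014) bound interactions between independent coordinates by mixed second derivatives. For $p=2$, (1.5) can be obtained by integrating the factors of (1.2) one at a time. We know of no earlier bound for arbitrary directions in three or more dimensions with an explicit constant independent of the angles.

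## 2. Proof and Discussion of Theorem 1

As in the two-variable argument of Diaconis and Shahshahani, we remove one direction and one derivative at a time. The ridge functions that are subtracted may be very large when the directions are close together. They are never estimated; only the remainder is. Two lemmas set this up.

**LEMMA 1.** *If $j\ge k-1$, then $a_1^{\otimes j},\dots,a_k^{\otimes j}$ are linearly independent.*

*Proof.* Fix $i\le k$. For each $l\le k$ other than $i$, choose a linear form vanishing at $a_l$ but not at $a_i$. The product of these forms and $(a_i\cdot x)^{j-k+1}$ is a form of degree $j$ which vanishes at every $a_l$ except $a_i$. ∎

For $0\le k\le n$ put

$$U_k=\operatorname{span}\{a_1^{\otimes k},\dots,a_k^{\otimes k}\},\qquad \epsilon_k(u)(x)=\operatorname{dist}\big(D^ku(x),U_k\big).$$

Thus $U_0=\{0\}$, $\epsilon_0(u)=|u|$, and $\epsilon_n(u)=|\pi_nD^nu|$.

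Fix $k$ with $1\le k\le n$. Let $v$ be the component of $a_k^{\otimes(k-1)}$ orthogonal to $U_{k-1}$. It is nonzero by Lemma 1, and we put $w=v/|v|$. Let $Z$ be the space of symmetric $(k-1)$-tensors orthogonal to $U_{k-1}$ and to $w$. For $u\in W^{k,1}_{\rm loc}(\Omega)$ write

$$D^{k-1}u=\vartheta+\varphi\,w+\psi,\qquad \vartheta(x)\in U_{k-1},\quad\varphi(x)\in\mathbb R,\quad\psi(x)\in Z . \tag{2.1}$$

When $k=1$ this reads $\varphi=u$ and $\vartheta=\psi=0$.

**LEMMA 2.** *(a) Almost everywhere,*

$$|\nabla_k\varphi|^2+|\nabla\psi|^2\le\epsilon_k(u)^2 .$$

*(b) Let $\varphi_0$ be locally integrable on the interval $a_k\cdot\Omega$, and let $\psi_0\in Z$. Let $h(x)=G(a_k\cdot x)$, where $G^{(k-1)}=\varphi_0/|v|$, and let $P_0(x)=\langle\psi_0,x^{\otimes(k-1)}\rangle/(k-1)!$. Then almost everywhere,*

$$\epsilon_{k-1}(u-h-P_0)^2=|\varphi-\varphi_0(a_k\cdot x)|^2+|\psi-\psi_0|^2 .$$

*Proof.* In the space of all $k$-tensors, symmetric or not, consider the orthogonal sum

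$$Y=(a_k^\perp\otimes w)\oplus(\mathbb R^p\otimes Z).$$

For $i<k$, the tensor $a_i\otimes a_i^{\otimes(k-1)}$ is orthogonal to $Y$ because its second factor lies in $U_{k-1}$. For $i=k$, it is orthogonal to $a_k^\perp\otimes w$ because of its first factor, and to $\mathbb R^p\otimes Z$ because its second factor lies in $U_{k-1}+\mathbb Rw$. Hence $Y\perp U_k$. The projection of $D^ku=\nabla(D^{k-1}u)$ onto $Y$ is $\nabla_k\varphi\otimes w+\nabla\psi$. This proves (a).

For (b), observe that $D^{k-1}P_0=\psi_0$, and that $D^{k-1}h$ equals $\varphi_0(a_k\cdot x)\,w$ modulo $U_{k-1}$. ∎

*Proof of (1.5) and (1.6).* We first note that a function $u\in W^{1,1}_{\rm loc}(\Omega)$ with $\nabla u\in L^2(\mu)$ lies in $L^2(\mu)$. Indeed, by (1.4) its truncations have variance at most $\kappa^2\|\nabla u\|^2$. Fatou's lemma then gives $\iint|u(x)-u(y)|^2d\mu\,d\mu<\infty$. By induction, all polynomials lie in $L^2(\mu)$. Likewise the function $h$ of Lemma 2 lies in $H^{k-1}(\mu)$ whenever $\varphi_0(a_k\cdot x)\in L^2(\mu)$.

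Put $u_n=f$. Given $u_k\in H^k(\mu)$, form (2.1) with $u=u_k$, and choose

$$\varphi_0(a_k\cdot X)=E(\varphi\mid a_k\cdot X),\qquad\psi_0=E\psi .$$

The function $\varphi_0$ is locally integrable because the density of $\mu$ is positive and continuous. Let $u_{k-1}=u_k-h-P_0$, which lies in $H^{k-1}(\mu)$. Apply (1.4) to $\varphi$ and to each coordinate of $\psi$. By Lemma 2,

$$\|\epsilon_{k-1}(u_{k-1})\|^2\le\kappa^2\big(\|\nabla_k\varphi\|^2+\|\nabla\psi\|^2\big)\le\kappa^2\|\epsilon_k(u_k)\|^2 . \tag{2.2}$$

After $n$ steps, $\|u_0\|\le\kappa^n\|\pi_nD^nf\|$ and $f-u_0\in\mathcal R+\mathcal P$. This is (1.5).

For (1.6), take $\psi_0$ instead to be the projection of $E\psi$ onto $W_{k-1}$. It lies in $Z$, since $U_{k-1}+\mathbb Rw\subset W_{k-1}$. Now $P_0$ is a linear combination of the powers $(a_i\cdot x)^{k-1}$. So at every stage $f-u_k$ is a sum of ridge functions in the given directions, each in $H^k(\mu)$. It follows that

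$$\pi_{k-1}\psi=\pi_{k-1}D^{k-1}u_k=\pi_{k-1}D^{k-1}f,$$

and therefore

$$\|\psi-\psi_0\|^2=\|\psi-E\psi\|^2+|\pi_{k-1}E(D^{k-1}f)|^2 .$$

Thus (2.2) holds with $|\pi_{k-1}E(D^{k-1}f)|^2$ added on the right. The added term is zero for $k=1$. Iterating gives (1.6). ∎

*Remark.* Suppose $f\in C^n(\Omega)$ and $\pi_nD^nf=0$. At each step Lemma 2(a) shows that $\psi$ is constant and that $\varphi$ is constant on each of the convex sections $a_k\cdot x=s$. So $\varphi_0$ is as smooth as $\varphi$, and inductively $h$ and $u_{k-1}$ are of class $C^n$. The conclusion $u_0=0$ then holds everywhere.

*Proof that the constant is best possible.* Write $y=x_2$. Let $\mu$ have density $e^{-y}$ on $(0,1)\times(0,\infty)\times(0,1)^{p-2}$, and take the directions (1.3). Put $\rho_i=(-\sin\theta_i,\cos\theta_i,0,\dots,0)$.

Integration by parts and the Cauchy–Schwarz inequality give Hardy's inequality

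$$\int_0^b|u(s)-u(0)|^2e^{-\lambda s}\,ds\le\frac4{\lambda^2}\int_0^b|u'(s)|^2e^{-\lambda s}\,ds,\qquad0<b\le\infty .$$

Each section $a_i\cdot x=\text{const}$ is the product of a unit cube with an interval in the direction $\rho_i$. On that interval the density is exponential with rate $\cos\theta_i$. The Poincaré constant of a product measure is the largest of the constants of its factors. Hence (1.4) holds with $\kappa=2/\cos\varepsilon$.

Fix a nonzero $\beta\in C_c^\infty((0,1)^2)$. Put $\beta_t=\beta(x_1,y/t)$, $L=\prod_i(\rho_i\cdot\nabla)$, and

$$f=e^{y}L\big(e^{-y/2}\beta_t\big).$$

Since $L$ annihilates $\mathcal R+\mathcal P$, integration by parts shows that $f$ is orthogonal to this space in $L^2(\mu)$. So its distance from $\mathcal R+\mathcal P$ is $\|f\|$.

Among symmetric $n$-tensors in two variables, $W_n$ has codimension one. Its normal is the symmetrization $Q$ of $\rho_1\otimes\dots\otimes\rho_n$. Therefore $|\pi_nD^nf|=|Lf|/|Q|$. As $\varepsilon\to0$ we have $L\to\partial_y^n$, $|Q|\to1$ and $\kappa\to2$, and

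$$\frac{\|f\|}{\|\pi_nD^nf\|}\longrightarrow\frac{\|(\partial_y-\frac12)^n\beta_t\|_{L^2(\mathbb R^2)}}{\|(\partial_y^2-\frac14)^n\beta_t\|_{L^2(\mathbb R^2)}} .$$

The right side tends to $2^n$ as $t\to\infty$. This completes the proof of Theorem 1. ∎

It remains to connect $\pi_nD^nf$ with (1.2). The next fact is known. It follows from the theorem of Diaconis and Shahshahani, or from Conca and Herzog (2003). We prove it directly so that Application 1 is not circular.

**PROPOSITION 1.** *A symmetric $n$-tensor $T$ lies in $W_n$ if and only if $T(\rho_1,\dots,\rho_n)=0$ whenever $\rho_i\perp a_i$ for all $i$.*

*Proof.* Necessity is clear, and so is the case $n=1$. Let $n\ge2$. By induction, for $\rho\perp a_n$,

$$T(\cdot,\dots,\cdot,\rho)=\sum_{i<n}c_i(\rho)\,a_i^{\otimes(n-1)} .$$

Contract with a second vector $\rho'\perp a_n$. The symmetry of $T$ and Lemma 1 give $c_i(\rho)\,a_i\cdot\rho'=c_i(\rho')\,a_i\cdot\rho$. Since $a_i$ is not parallel to $a_n$, we get $c_i(\rho)=\lambda_i\,a_i\cdot\rho$ for constants $\lambda_i$. The symmetric tensor $T-\sum_{i<n}\lambda_ia_i^{\otimes n}$ now vanishes when any argument is orthogonal to $a_n$. So it is a multiple of $a_n^{\otimes n}$. ∎

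## 3. Proof and Discussion of Theorems 2 and 3

For Theorem 2 we repeat the induction with a weight $e^{-t\,\ell\cdot x}$, where $t$ is of order $n$. The weight changes the norms by a factor $e^{n}$, and this is paid only once. For generic $\ell$, it concentrates each section of the polytope near one vertex. This gains a factor of order $1/n$ at each of the $n$ steps.

**LEMMA 3.** *Let $S\subset\mathbb R^r$ be bounded, open and convex, with $0\in\bar S$. Let $L$ be a linear function with $L(x)\ge b|x|$ on $S$, where $b>0$. Let $u\in W^{1,q}(S)$ take values in a Euclidean space, $1\le q\le\infty$, and let $\bar u$ be its average over $S_0=\{x\in S:L(x)<1\}$. Then*

$$\|e^{-L}(u-\bar u)\|_{L^q(S)}\le\frac{C_r}{b}\,\|e^{-L}\nabla u\|_{L^q(S)},$$

*where $C_r$ depends only on $r$.*

*Proof.* Put $\lambda=1+L$. For $x\in S$, $y\in S_0$ and $z=y+s(x-y)$ with $0\le s\le1$, we have

$$|x-y|\le\lambda(x)/b,\qquad L(z)-L(x)\le2-(1-s)\lambda(x).$$

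Integrate $\nabla u$ from $y$ to $x$ and average over $y$. With $v=e^{-L}|\nabla u|$, this gives $e^{-L}|u-\bar u|\le e^2b^{-1}Av$ almost everywhere, where

$$Av(x)=\frac1{|S_0|}\int_{S_0}\int_0^1\lambda(x)e^{-(1-s)\lambda(x)}\,v(z)\,ds\,dy .$$

Since $A1\le1$, the operator $A$ is a contraction on $L^\infty$, and $(Av)^q\le A(v^q)$ for $q<\infty$. So it suffices to bound $A$ on $L^1$. We split $\int_SAv$ at $s=\frac12$.

For $s\le\frac12$, change variables from $y$ to $z$. This part is at most

$$2^r\|v\|_1\,|S_0|^{-1}\int_Se^{-\lambda/2}\,dx\le2^r\|v\|_1\sum_{j\ge1}j^re^{-j/2},$$

because $S\cap\{L<j\}\subset jS_0$.

For $s\ge\frac12$, change variables from $x$ to $z$. Here $\lambda(x)/2\le\lambda(z)\le2\lambda(x)$. So the kernel is at most $2\lambda(z)e^{-(1-s)\lambda(z)/2}$, whose integral in $s$ for fixed $z$ is at most $4$. This part is at most $2^{r+2}\|v\|_1$. ∎

*Proof of Theorem 2.* Let $N$ be the number of faces of $\bar\Omega$ of dimension one or two. An edge of a section $\bar\Omega\cap\{a_k\cdot x=s\}$ is either an edge of $\bar\Omega$, or the intersection of the hyperplane with a two-dimensional face not parallel to it. So there is a set $\Xi_k$ of at most $N$ unit vectors which contains, up to sign, the directions of all edges of $\bar\Omega$ and of all these sections. For a unit vector $\ell$ put

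$$b_k=\min_{\xi\in\Xi_k}|\ell\cdot\xi| .$$

If $\ell$ is uniform on the sphere, then $\Pr(|\ell\cdot\xi|<s)\le s\sqrt p$. Hence $E\log(1/b_k)\le1+\log(N\sqrt p)$. We can therefore fix $\ell$ so that

$$\prod_{k=1}^nb_k\ge(eN\sqrt p)^{-n}. \tag{3.1}$$

Consider $\bar\Omega$, or one of its sections orthogonal to $a_k$, and let $x_0$ be the vertex at which $\ell\cdot x$ is least. For $x$ in this polytope, $x-x_0$ is a nonnegative combination of the unit edge vectors at $x_0$. Each of these has inner product at least $b_k$ with $\ell$, so $\ell\cdot(x-x_0)\ge b_k|x-x_0|$. Thus Lemma 3 applies, with origin $x_0$, with $L=t\,\ell\cdot(x-x_0)$ and with $b=tb_k$.

Take $t=n/\operatorname{diam}\Omega$ and write $\|u\|_*=\|e^{-t\ell\cdot x}u\|_{L^q}$. Run the induction of Section 2 with the averages of Lemma 3 in place of expectations. That is, $\varphi_0(s)$ is the average $\bar\varphi$ for the section $a_k\cdot x=s$, and $\psi_0$ is the average $\bar\psi$ for $\Omega$. Lemmas 2 and 3 and Fubini's theorem give

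$$\|\epsilon_{k-1}(u_{k-1})\|_*\le\|\varphi-\varphi_0(a_k\cdot x)\|_*+\|\psi-\psi_0\|_*\le\frac{C_{p-1}+C_p}{t\,b_k}\,\|\epsilon_k(u_k)\|_* .$$

In particular $\varphi_0(a_k\cdot x)\in L^q$. Since $\Omega$ is bounded and convex, it follows that $h\in W^{k-1,q}(\Omega)$, so the induction can continue. The weight varies on $\Omega$ by a factor of at most $e^n$. Multiplying the $n$ inequalities and using (3.1), we obtain

$$K_q\le\Big(\frac{e^2N\sqrt p\,(C_{p-1}+C_p)\operatorname{diam}\Omega}{n}\Big)^n .$$

For the lower bound, choose unit vectors $\rho_i\perp a_i$. As in (3.1), there is a unit vector $\ell$ with $\prod|\ell\cdot\rho_i|\ge(e\sqrt p)^{-n}$. Let $f=(\ell\cdot x)^n/n!$, so that $|\pi_nD^nf|\le1$. Let $B$ be a ball of radius $r$ whose double lies in $\Omega$. On $B$, the mixed difference with steps $r\rho_1/n,\dots,r\rho_n/n$ annihilates $\mathcal R+\mathcal P$. It takes $f$ to the constant $(r/n)^n\prod\ell\cdot\rho_i$. Since it is a signed sum of $2^n$ translations,

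$$2^nK_q\ge2^n\operatorname{dist}_{L^q}(f,\mathcal R+\mathcal P)\ge\frac{|B|}{|\Omega|}\Big(\frac r{en\sqrt p}\Big)^n .\qquad∎$$

A linear weight is unbounded on $\mathbb R^p$, so the normal law needs another argument. Write $f=\sum_m\langle T_m,H_m\rangle/m!$, where $H_m$ is the $m$th Hermite tensor and $T_m$ is symmetric. Then $\|f\|^2=\sum|T_m|^2/m!$. For a unit vector $a$ we have $\langle a^{\otimes m},H_m\rangle=He_m(a\cdot x)$. These facts and termwise differentiation give

$$\operatorname{dist}(f,\mathcal R+\mathcal P)^2=\sum_{m\ge n}\frac{|\pi_mT_m|^2}{m!},\qquad\|\pi_nD^nf\|^2=\sum_{m\ge n}\frac{|(\pi_n\otimes I)T_m|^2}{(m-n)!}. \tag{3.2}$$

Here $\pi_n\otimes I$ acts on the first $n$ indices. It annihilates $W_m$, so $|(\pi_n\otimes I)T_m|\le|\pi_mT_m|$. Since $m!/(m-n)!\le m^n$, Hölder's inequality now gives the right side of (1.7).

Theorem 3 needs an estimate in the other direction. From now on $C$ denotes constants that depend only on $p$. Powers of $n$ are absorbed into $C^n$.

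**LEMMA 4.** *Let $m\ge n$, and let $T$ be a symmetric $m$-tensor orthogonal to $W_m$. Then*

$$|T|\le C^n(m/n)^{n/2}\,|(\pi_n\otimes I)T| .$$

The form $F(z)=\langle T,z^{\otimes m}\rangle$ vanishes at the $a_i$. We shall divide it, with bounds, by forms of degree $n$ that vanish there. The ingredients are the covering argument of Cartan (1928), a Newton expansion like that of Kergin (1980), and the Koszul complex method of Hörmander (1967). Division estimates for general ideals also occur in the work of Bruce and Dor-On (2026) and Ding, Fang and Tang (2026) on the Arveson–Douglas conjecture. We do not use these; the issue here is the dependence on $n$.

Let $\mathbb P$ be complex projective space of dimension $p-1$, with its Fubini–Study form $\omega$ and its invariant probability. We represent points by unit vectors of $\mathbb C^p$ and use the metric $d(z,z')=(1-|z\cdot\bar z'|^2)^{1/2}$. The line bundle $\mathcal O(k)$ has curvature $k\omega$, and its holomorphic sections are the forms of degree $k$. If such a form $F$ has symmetric coefficient tensor $T$, then

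$$|T|^2=\binom{k+p-1}{p-1}\|F\|^2_{L^2(\mathbb P)} . \tag{3.3}$$

We use Hörmander's $L^2$ theorem in the following form. It is the theorem for forms of top holomorphic degree in Demailly (2012, Chapter VIII, §6), applied after tensoring with the anticanonical bundle of $\mathbb P$, which is positive.

**(H)** *Suppose a Hermitian holomorphic line bundle on $\mathbb P$ has curvature at least $\lambda\omega$, with $\lambda>0$. Let $w$ be a smooth $\bar\partial$-closed $(0,j)$-form with values in it, $j\ge1$. Then $w=\bar\partial v$ for a smooth $v$ with $\|v\|_{L^2}\le C\lambda^{-1/2}\|w\|_{L^2}$.*

*Proof of Lemma 4.* Assume $T\ne0$. Fix $C_0\ge1$, depending only on $p$, such that $\sqrt{-1}\,\partial\bar\partial\,d(\cdot,a)^2\le C_0\omega$ for all $a$. Define $\delta>0$ by

$$\delta^2=4C_0\,p\,n/m .$$

*Step 1. Low degrees.* Suppose $\delta>1/100$, so that $m\le Cn$. There is a smooth probability density $\eta$, compactly supported in the cube $(-1,1)^p$, with $\int|D^m\eta|\le(Cm)^m$. To construct it, convolve $m$ copies of a fixed bump scaled by $1/m$.

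Let $f=F/m!$ on this cube. Then $D^mf=T$ and

$$|\pi_nD^nf|\le p^{m/2}\,|(\pi_n\otimes I)T|/(m-n)! .$$

The operator $\langle T,D^m\rangle$ annihilates $\mathcal R+\mathcal P$ in the sense of distributions. So for every $g$ in this space,

$$|T|^2=(-1)^m\int(f-g)\,\langle T,D^m\eta\rangle\,dx .$$

Theorem 2 with $q=\infty$ gives

$$|T|\le\frac{C^m\,m^m}{n^n\,(m-n)!}\,|(\pi_n\otimes I)T| .$$

Since $m^{m-n}/(m-n)!\le e^m$ and $m\le Cn$, the coefficient is at most $C^n$. This settles the case $\delta>1/100$.

In the remaining steps $\delta\le1/100$, and $\|\cdot\|$ is the norm of $L^2(\mathbb P)$. We use the weight

$$\Gamma(z)=\prod_{i=1}^n\big(\delta^2+d(z,a_i)^2\big)^{1/2},\qquad\delta^n\le\Gamma\le2^{n}.$$

*Step 2. An exceptional set.* Put $\tau=\delta/(6n)$. Let $B$ be the set of $z$ such that, for some $j\in\{1,\dots,n\}$, the open ball of radius $j\tau$ about $z$ contains at least $j$ of the $a_i$. The set $B$ is open and contains every $a_i$.

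From these balls select disjoint ones greedily, in order of decreasing radius. Let the selected balls have centers $z_l$ and radii $j_l\tau$. Then $\sum j_l\le n$, and the balls of radii $2j_l\tau$ about the $z_l$ cover $B$. Let $B'$ be the union of the open balls of radii $3j_l\tau$ about the $z_l$. It has at most $n$ components, each of diameter at most $6n\tau=\delta$. Choose a smooth $\chi:\mathbb P\to[0,1]$, equal to $1$ on $B$ and compactly supported in $B'$, with $|\bar\partial\chi|\le Cn/\tau$.

Let

$$\Pi(z)=\bigotimes_{i=1}^n\big(z-(a_i\cdot z)a_i\big).$$

Its $p^n$ entries are forms of degree $n$ that vanish at all the $a_i$, and $|\Pi(z)|=\prod d(z,a_i)\le\Gamma(z)$. Off $B$, the $j$th smallest of the distances $d(z,a_i)$ is at least $j\tau$. Hence, off $B$,

$$\frac{|\Pi|}{\Gamma}\ge\prod_{j=1}^n\frac{j\tau}{\sqrt2\,\delta}\ge(6\sqrt2\,e)^{-n}.$$

Put $\sigma=\bar\Pi/|\Pi|^2$, a tuple of smooth sections of $\mathcal O(-n)$ away from the $a_i$. Differentiating one tensor factor at a time gives $|\bar\partial\sigma|\le C|\sigma|\sum_i d(z,a_i)^{-1}$. Therefore

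$$\Gamma|\sigma|\le C^n,\qquad\delta\,\Gamma|\bar\partial\sigma|\le C^n\qquad\text{off }B. \tag{3.4}$$

*Step 3. Division on the exceptional set.* We construct at most $C^n$ forms $Q_\alpha$ of degree $n$, each vanishing at all the $a_i$, and holomorphic sections $h_\alpha$ of $\mathcal O(m-n)$ over $B'$, such that

$$F=\sum_\alpha Q_\alpha h_\alpha\ \text{ on }B',\qquad|Q_\alpha|\le C^n\Gamma\ \text{ on }\mathbb P,\qquad\|\Gamma h_\alpha\|_{L^2(B')}\le C^n\|F\| . \tag{3.5}$$

It is enough to treat one component of $B'$, extending its $h_\alpha$ by zero to the other components.

Fix a point $c$ of the component. Choose unitary coordinates $(z_0,\dots,z_{p-1})$ with $c=(1,0,\dots,0)$, and work in the chart $\zeta_j=z_j/z_0$. The component lies in $\{|\zeta|\le2\delta\}$. Call $a_i$ *near* if $d(a_i,c)\le10\delta$, and *far* otherwise. Let $b_1,\dots,b_k$ be the near points in the chart, so that $|b_i|\le11\delta$.

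Let $\mathcal D$ be the polydisc of radius $12\delta$ about $0$, and let $M=\sup_{\mathcal D}|F(1,\zeta)|$. Since $m\delta^2=4C_0pn$, we have $(1+|\zeta|^2)^{m/2}\le C^n$ on the polydisc of radius $13\delta$. The mean value inequality therefore gives

$$M\le C^n\delta^{-(p-1)}\|F\| . \tag{3.6}$$

A bounded holomorphic function $G$ on $\mathcal D$ can be written

$$G=G(b_i)+\sum_j(\zeta-b_i)_j\,G_j,\qquad\sup_{\mathcal D}|G_j|\le\frac2\delta\sup_{\mathcal D}|G| ,$$

with $G_j$ holomorphic. To see this, change one coordinate at a time and use the maximum principle. Apply this at $b_1$, then to each $G_j$ at $b_2$, and so on. The result is

$$F(1,\zeta)=R(\zeta)+\sum_Jq_J(\zeta)\,G_J(\zeta),\qquad q_J=\prod_{i=1}^k(\zeta-b_i)_{J_i},\qquad|G_J|\le(2/\delta)^kM .$$

Here $J$ runs over $\{1,\dots,p-1\}^k$, and $R$ is a polynomial of degree less than $k$. (If $k=0$, then $R=0$ and the sum has the single term $F$.) Since $F$ and the $q_J$ vanish at $b_1,\dots,b_k$, so does $R$. The identity also shows that $|R|\le C^nM$ on $\mathcal D$.

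Put $q_0=\delta^kR/M$ and $G_0=M\delta^{-k}$. Then $F(1,\zeta)=\sum q_\alpha G_\alpha$, where $\alpha$ runs over $0$ and the $J$. Each $q_\alpha$ has degree at most $k$ and vanishes at the near points. On $\mathcal D$,

$$|q_\alpha|\le C^n\delta^k,\qquad|G_\alpha|\le C^nM\delta^{-k}.$$

Let $\tilde q_\alpha$ be the homogenization of $q_\alpha$ to degree $k$. By Cauchy's estimates, the coefficients of $q_\alpha$ of degree $j$ are at most $C^n\delta^{k-j}$. So for every unit vector $z$,

$$|\tilde q_\alpha(z)|\le C^n\big(\delta+d(z,c)\big)^k\le C^n\prod_{\rm near}\big(\delta^2+d(z,a_i)^2\big)^{1/2}.$$

For each far $a_i$, choose a linear form $\lambda_i$ of norm one with $\lambda_i(a_i)=0$ and $|\lambda_i(c)|=d(c,a_i)$. Then $|\lambda_i(z)|\le d(z,a_i)$ for every unit $z$. On the component,

$$|\lambda_i(1,\zeta)|\ge\tfrac45\,d(c,a_i),\qquad\big(\delta^2+d(z,a_i)^2\big)^{1/2}\le\tfrac65\,d(c,a_i).$$

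Let $\Lambda$ be the product of these $n-k$ forms. Put $Q_\alpha=\Lambda\tilde q_\alpha$, and let $h_\alpha$ be the section given in the chart by $G_\alpha/\Lambda(1,\zeta)$. The first two parts of (3.5) follow at once. On the component, each near factor of $\Gamma$ is at most $12\delta$, so $\Gamma|h_\alpha|\le C^nM$ there. The component has measure at most $C\delta^{2(p-1)}$. So the third part follows from (3.6).

*Step 4. Global division.* Add the entries of $\Pi$ to the list of the $Q_\alpha$, and let $N\le C^n$ be the length of the new list. Extend the tuples $h$ and $\sigma$ by zeros to length $N$. Then $\sum Q_\alpha h_\alpha=F$ on $B'$, and $\sum Q_\alpha\sigma_\alpha=1$ away from the $a_i$.

Let $\mathcal K^{s,j}$ be the space of smooth $(0,j)$-forms with values in $\bigwedge^s\mathbb C^N\otimes\mathcal O(m-sn)$. Give it the norm

$$[v]=\delta^j\,\|\Gamma^sv\| .$$

Let $\iota:\mathcal K^{s,j}\to\mathcal K^{s-1,j}$ be contraction of the factor $\bigwedge^s\mathbb C^N$ with $(Q_\alpha)$. Then $\iota^2=0$ and $\iota\bar\partial=\bar\partial\iota$. For $v$ vanishing on $B$,

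$$\iota(\sigma\wedge v)+\sigma\wedge\iota v=v .$$

By (3.5), $[\iota v]\le C^n[v]$. By (3.4), multiplication by $\sigma$ or by $\bar\partial\sigma$ has norm at most $C^n$ on forms vanishing on $B$.

For $s\le p$, the bundle $\mathcal O(m-sn)$ with its norm multiplied by $\Gamma^s$ has curvature

$$(m-sn)\,\omega-s\sum_i\sqrt{-1}\,\partial\bar\partial\log\big(\delta^2+d(\cdot,a_i)^2\big)\ \ge\ \Big(m-pn-\frac{C_0pn}{\delta^2}\Big)\omega\ \ge\ \frac m2\,\omega .$$

Also $m^{-1/2}\le\delta$. So by (H), applied to each coordinate, every $\bar\partial$-closed $w\in\mathcal K^{s,j}$ with $j\ge1$ and $s\le p$ equals $\bar\partial v$ for some $v$ with $[v]\le C[w]$.

Start with

$$u_0=\chi h+(1-\chi)F\sigma\in\mathcal K^{1,0}.$$

Then $\iota u_0=F$. The form

$$\bar\partial u_0=(h-F\sigma)\,\bar\partial\chi+(1-\chi)F\,\bar\partial\sigma$$

vanishes on $B$. By (3.4), (3.5) and the bound on $\bar\partial\chi$, both $[u_0]$ and $[\bar\partial u_0]$ are at most $C^n\|F\|$.

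For $1\le j\le p-1$ define $u_j=\sigma\wedge\bar\partial u_{j-1}\in\mathcal K^{j+1,j}$. These forms vanish on $B$. Inductively $\iota\bar\partial u_{j-1}=0$, so that

$$\iota u_j=\bar\partial u_{j-1},\qquad\bar\partial u_j=\bar\partial\sigma\wedge\bar\partial u_{j-1},\qquad[u_j]+[\bar\partial u_j]\le C^n\|F\| .$$

We now replace the $u_j$, in descending order, by $\bar\partial$-closed forms $w_j$ with $\iota w_j=\iota u_j$. The form $w_{p-1}=u_{p-1}$ is closed because it has top degree. Given $w_j$ with $j\ge1$, solve $\bar\partial v=w_j$ with $[v]\le C[w_j]$, and put $w_{j-1}=u_{j-1}-\iota v$. Then

$$\bar\partial w_{j-1}=\bar\partial u_{j-1}-\iota w_j=0,\qquad\iota w_{j-1}=\iota u_{j-1}.$$

There are only $p-1$ steps, so $[w_0]\le C^n\|F\|$. The entries $g_\alpha$ of $w_0$ are holomorphic on $\mathbb P$, so they are forms of degree $m-n$. Since $\Gamma\ge\delta^n$, we have shown that

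$$F=\sum_\alpha Q_\alpha g_\alpha,\qquad\|g_\alpha\|\le C^n\delta^{-n}\|F\| .$$

*Step 5. Conclusion.* Identify $Q_\alpha$ and $g_\alpha$ with their symmetric coefficient tensors. By (3.3) and (3.5), these tensors have norms $|Q_\alpha|\le C^n$ and $|g_\alpha|\le C^n\delta^{-n}|T|$. Each $Q_\alpha$ is orthogonal to $W_n$, because the form vanishes at the real points $a_i$. Finally, $T$ is the symmetrization of $\sum Q_\alpha\otimes g_\alpha$. Therefore

$$|T|^2=\sum_\alpha\big\langle(\pi_n\otimes I)T,\ Q_\alpha\otimes g_\alpha\big\rangle\le C^n\delta^{-n}\,|(\pi_n\otimes I)T|\,|T| .$$

Since $\delta^{-2}\le m/n$, the lemma follows. ∎

*Proof of Theorem 3.* Apply Lemma 4 to $T=\pi_mT_m$, and use $(m/n)^n\le\binom mn$. This gives

$$\frac{|\pi_mT_m|^2}{m!}\le\frac{C^{2n}}{n!}\cdot\frac{|(\pi_n\otimes I)T_m|^2}{(m-n)!}.$$

Summing over $m$ in (3.2) yields $K\le C^n/\sqrt{n!}$. Theorem 1 gives $K\le1$.

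For the lower bound, take $f=\langle T,H_n\rangle/n!$ with $T$ symmetric, nonzero and orthogonal to $W_n$. Such a $T$ exists because $p\ge2$. By (3.2), $\operatorname{dist}(f,\mathcal R+\mathcal P)=\|\pi_nD^nf\|/\sqrt{n!}$. ∎

## References

Aliev, R. A. (2026). A counterexample to a smoothness problem for sums of ridge functions, arXiv:2612.10456.

Aliev, R. A. and Isgandarli, F. M. (2024). On the representability of a continuous multivariate function by sums of ridge functions, *J. Approx. Theory* 304, 106105.

Aliev, R. A. and Ismailov, V. E. (2020). A representation problem for smooth sums of ridge functions, *J. Approx. Theory* 257, 105448.

Beauzamy, B., Bombieri, E., Enflo, P. and Montgomery, H. L. (1990). Products of polynomials in many variables, *J. Number Theory* 36, 219–245.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22, 366–389.

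Bruce, C. and Dor-On, A. (2026). A proof of the Arveson–Douglas conjecture, arXiv:2611.37464.

Buhmann, M. D. and Pinkus, A. (1999). Identifying linear combinations of ridge functions, *Adv. Appl. Math.* 22, 103–118.

Cartan, H. (1928). Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications, *Ann. Sci. École Norm. Sup.* 45, 255–346.

Conca, A. and Herzog, J. (2003). Castelnuovo–Mumford regularity of products of ideals, *Collect. Math.* 54, 137–152.

Constantine, P. G., Dow, E. and Wang, Q. (2014). Active subspace methods in theory and practice, *SIAM J. Sci. Comput.* 36, A1500–A1524.

Demailly, J.-P. (2012). *Complex Analytic and Differential Geometry*, Institut Fourier, Grenoble.

Diaconis, P. and Shahshahani, M. (1983). Projection pursuit regression: some mathematics, Technical Report 331, Department of Statistics, Stanford University. See also: On nonlinear functions of linear combinations, *SIAM J. Sci. Statist. Comput.* 5 (1984), 175–191.

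Ding, L., Fang, X. and Tang, X. (2026). The homogeneous Arveson–Douglas theorem, arXiv:2611.41335.

Ferone, V., Nitsch, C. and Trombetti, C. (2012). A remark on optimal weighted Poincaré inequalities for convex domains, *Rend. Lincei Mat. Appl.* 23, 467–475.

Fornasier, M., Vybíral, J. and Daubechies, I. (2018). Robust and resource efficient identification of shallow neural networks by fewest samples, arXiv:1804.01592.

Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression, *J. Amer. Statist. Assoc.* 76, 817–823.

Hörmander, L. (1967). Generators for some rings of analytic functions, *Bull. Amer. Math. Soc.* 73, 943–949.

Ismailov, V. E. (2021). *Ridge Functions and Applications in Neural Networks*, Amer. Math. Soc., Providence, RI.

Kergin, P. (1980). A natural interpolation of $C^K$ functions, *J. Approx. Theory* 29, 278–293.

Lin, V. Ya. and Pinkus, A. (1993). Fundamentality of ridge functions, *J. Approx. Theory* 75, 295–311.

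Logan, B. F. (1975). The uncertainty principle in reconstructing functions from projections, *Duke Math. J.* 42, 661–706.

Payne, L. E. and Weinberger, H. F. (1960). An optimal Poincaré inequality for convex domains, *Arch. Rational Mech. Anal.* 5, 286–292.

Pinkus, A. (2015). *Ridge Functions*, Cambridge University Press, Cambridge.

Roustant, O., Fruth, J., Iooss, B. and Kuhnt, S. (2014). Crossed-derivative based sensitivity measures for interaction screening, *Math. Comput. Simulation* 105, 105–118.

Zahm, O., Constantine, P. G., Prieur, C. and Marzouk, Y. M. (2020). Gradient-based dimension reduction of multivariate vector-valued functions, *SIAM J. Sci. Comput.* 42, A534–A558.
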